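# How Hard Is It to Prove That Unlabeled Data Barely Helps?

Claude

*Autonomous unpublished manuscript*

## Elementary Worst-case Bounds for Semi-Supervised Learning on the Line

### Abstract

Ben-David, Lu and Pál showed that, for thresholds and unions of intervals, knowing a smooth unlabeled distribution saves at most a constant factor in labeled examples. We give a short proof of their theorem, covering the upper and lower bounds in both the realizable and the agnostic setting.

The realizable lower bound comes from counting empty cells. The agnostic lower bound comes from one comparison with pure noise, which gives the dimension and confidence terms together. The agnostic upper bound, usually taken from VC theory and proved there by chaining, comes from counting the overflows of a finite buffer. Beyond basic probability, we quote only the bounded differences inequality.

## 1 Introduction

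Unlabeled examples are often much cheaper than labeled ones, so it is natural to ask how many labels they can replace. Ben-David, Lu and Pál [4] studied the most favorable case, in which the learner is given the entire unlabeled distribution. They found that on the real line this is worth little. For realizable thresholds it saves a factor of at most about two. For agnostic learning of thresholds, or of unions of $d$ intervals, it saves at most an absolute constant factor.

Their proof first reduces to the uniform distribution by two rescaling lemmas. It then proceeds through long calculations and appeals to general VC theory. We work with the given distribution directly and replace the four substantial steps as follows.

| Step | Earlier proofs | Proof given here |
|---|---|---|
| Realizable semi-supervised upper bound | Double integrals in five subcases [4] | A union bound over two gaps |
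| Realizable lower bound | Induction on an $m$-fold integral [4] | Each empty cell forces one failure |
| Agnostic upper bound | VC covering estimates and chaining [9, 12, 20] | One telescoping sum |
| Agnostic lower bound | Separate arguments for dimension and confidence [2, 3, 4] | One event under two noise rates |

The third step matters most, since it removes the one deep result on which the theorem rested. Routine symmetrization and concentration are all that remain of the usual argument.

No strength is lost. The constants are explicit, the lower bounds apply to randomized and improper learners, and the unlabeled distribution need only be atomless, not absolutely continuous.

Section 2 reviews earlier work and the origins of our tools. Section 3 fixes the model. Section 4 states and proves the theorem, and Section 5 concludes.

## 2 Related Work

The comparison made in [4] is developed further in Lu's thesis [16]. Helmbold and Long [13] study thresholds in the prediction model and show that knowing the distribution improves the error by a constant factor strictly above one. For other classes the gain can be larger. Darnstädt, Simon and Szörényi [7] show that it can be unbounded, and Golovnev, Pál and Szörényi [11] obtain a factor $\Theta(\log n)$ for projections on the $n$-dimensional cube.

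In the realizable case, the supervised upper bound is folklore, and we give its usual proof. The semi-supervised algorithm is due to Kääriäinen [14]. Our lower bound is a many-target version of the classical argument with two indistinguishable targets, as in Blumer et al. [5]. Two targets would suffice for the theorem. Using many is hardly longer and locates the optimal sample size to within one example.

The optimal agnostic bound for empirical risk minimization rests on work of Dudley [9], Haussler [12] and Talagrand [20]; see Alon et al. [1] for a recent account. Mathiasen, Qian and Zhivotovskiy [17] obtain optimal bounds by aggregating one-inclusion graph predictors. These results cover all VC classes, whereas our argument uses the order of the line. For thresholds alone a maximal inequality is enough, but applying it to each endpoint of $d$ intervals gives $d^2/\epsilon^2$ in place of $d/\epsilon^2$.

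Our buffer is the two-sided Skorokhod reflection of a random walk, and its overflow rate is a textbook queueing calculation. The pathwise inequality we use is a discrete form of the link between reflection and truncated variation, studied by Łochowski [15] and Miłoś [19]. We have not seen it used to bound sample complexity.

The simplest earlier proof of the agnostic lower bound that we know is by Arunachalam and de Wolf [3]. It obtains the dimension term from mutual information and treats the confidence term separately. Our proof uses the form of Fano's method that compares a success event with its probability under a reference distribution [6, 8, 10]. The observation added here is that the symmetrized Kullback–Leibler (Jeffreys) divergence gives both terms at once.

## 3 The Known-Distribution Model of Semi-Supervised Learning

We follow the notation of [4]. A learning problem is a distribution $P$ on $X\times\{0,1\}$. A hypothesis $h:X\to\{0,1\}$ has error $\mathrm{Err}^P(h)=P(h(x)\ne y)$. Its empirical error $\mathrm{Err}^S(h)$ is the fraction of the sample $S$ that it misclassifies.

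For a distribution $D$ on $X$, let $\mathrm{Ext}(D)$ be the set of problems with marginal $D$. Let $D_h\in \mathrm{Ext}(D)$ be the problem in which $y=h(x)$. We write $D(g\Delta h)$ for the $D$-probability that $g$ and $h$ disagree.

**Definition 1 (SL and SSL).** *A supervised (SL) algorithm computes a hypothesis from a labeled sample. A semi-supervised (SSL) algorithm also receives the marginal $D$.*

Algorithms may be randomized and may output hypotheses outside the class. As usual, hypotheses and algorithms are assumed measurable. Given a class $H$ and an accuracy $\epsilon$, put

$$\mathrm{Fail}(A,P,m)=\Pr\Big[\mathrm{Err}^P(g)-\inf_{h\in H}\mathrm{Err}^P(h)>\epsilon\Big],$$

where $g$ is the output of $A$ on $S\sim P^m$. For a family $\mathcal P$ of problems, the *sample complexity* $m(A,\mathcal P)$ is the least $m_0$ such that $\mathrm{Fail}(A,P,m)<\delta$ for all $P\in\mathcal P$ and all $m\ge m_0$.

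Our bounds are proved for each sample size separately. They therefore also hold if sample complexity means the least single size that works for the whole family. One of these two readings is needed in [4] as well. If each target could have its own isolated successful size, a learner could ignore the data and run through an $\epsilon$-cover as $m$ grows.

## 4 Limits of Semi-Supervised Learning on the Real Line

The class of *thresholds* consists of the hypotheses $\mathbf 1(-\infty,t]$ with $t\in\mathbb R$. The class $UI_d$ consists of the indicators of unions of at most $d$ intervals $[a,a')$. ERM denotes any algorithm that minimizes empirical error over the class.

**Theorem 2 (Ben-David, Lu and Pál).** *Let $D$ be an atomless distribution on $\mathbb R$, let $\epsilon,\delta\in(0,1)$, and let $A$ be any SSL algorithm.*

*(a) (Realizable case.) Let $H$ be the class of thresholds and $\mathcal R=\{D_h:h\in H\}$. The SL algorithm $L$ and the SSL algorithm $B$ of Section 4.2 satisfy*

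$$m(L,\mathcal R)\le\Big\lceil\frac{\ln(1/\delta)}{\epsilon}\Big\rceil,\qquad m(B,\mathcal R)\le\Big\lceil\frac{\ln(1/\delta)+\ln 2}{2\epsilon}\Big\rceil,$$

*the latter for $\epsilon<1/2$. If $\epsilon\le 0.001$, then*

$$m(A,\mathcal R)\ge\frac{\ln(1/\delta)-\ln 2}{2.01\,\epsilon}.$$

*(b) (Agnostic case.) Let $H$ be $UI_d$, or the class of thresholds with $d=1$. Put $K=(d+\ln(1/\delta))/\epsilon^2$. Then*

$$m(\mathrm{ERM},\mathrm{Ext}(D))\le 10K+1.$$

*If $\epsilon,\delta\le1/8$, then*

$$m(A,\mathrm{Ext}(D))\ge K/250.$$

*The bounds for $L$ and ERM hold even if $D$ has atoms.*

For $\epsilon,\delta\le0.001$, knowledge of $D$ thus saves a factor of at most $2.3$ in (a) and at most $2502$ in (b).

Part (a) is Theorems 7–9 of [4], with rounding made explicit. Part (b) contains Corollaries 12 and 15 of [4]. We also prove the general lower bound behind those corollaries, their Theorem 14. (We use the numbering in which the conjectures of [4] are numbered 3 and 4.)

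Below, part (a) follows from Theorems 4–6, and part (b) from Theorem 8 and Corollary 11.

### 4.1 Buffer Trick

We first bound how well $d$ intervals can fit random signs. Regard $+1$ as an arrival at a buffer of capacity $k$, and $-1$ as a departure. Over any stretch of time, arrivals exceed departures by at most $k$ plus the number of arrivals lost to overflow. A *block* is a set of consecutive integers.

**Lemma 3 (Buffer trick).** *Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and let $I$ range over the unions of at most $d$ blocks in $\{1,\dots,m\}$. Then*

$$\mathbb E\max_I\sum_{i\in I}\sigma_i\le\sqrt{2dm}.$$

*Proof.* Let $k=\lfloor\sqrt{m/(2d)}\rfloor$. Choose $W_0$ uniformly from $\{0,\dots,k\}$, independently of the signs. Put $W_i=W_{i-1}+\sigma_i$ if this lies in $\{0,\dots,k\}$, and $W_i=W_{i-1}$ otherwise. Each state is reached from exactly two (state, sign) pairs, so every $W_i$ is uniform.

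Let $O_i$ be the indicator of an overflow at time $i$, meaning $W_{i-1}=k$ and $\sigma_i=1$. Then $\mathbb E\,O_i=1/(2(k+1))$, and in all cases

$$\sigma_i\le W_i-W_{i-1}+O_i .$$

The set $I$ has at most $d$ maximal blocks. On each, the differences $W_i-W_{i-1}$ telescope to at most $k$. Hence $\sum_{i\in I}\sigma_i\le dk+\sum_{i=1}^mO_i$ for all $I$ simultaneously. The right side has expectation

$$dk+\frac{m}{2(k+1)}\le\sqrt{\frac{dm}2}+\sqrt{\frac{dm}2}=\sqrt{2dm}.\qquad\square$$

### 4.2 Thresholds in the Realizable Case

Let $F$ be the distribution function of $D$, with $F(-\infty)=0$ and $F(\infty)=1$. Let $\ell$ be the largest sample point labeled $1$, or $-\infty$ if there is none. Let $r$ be the smallest sample point labeled $0$, or $\infty$ if there is none.

Algorithm $L$ outputs $\mathbf 1(-\infty,\ell]$. Algorithm $B$ outputs a threshold $t'$ with $F(t')=(F(\ell)+F(r))/2$, which exists almost surely when $D$ is atomless. For a target $h=\mathbf 1(-\infty,t]$, define the gaps

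$$G=F(t)-F(\ell),\qquad G'=F(r)-F(t).$$

**Theorem 4 (SL upper bound).** *For every $D$, every threshold $h$ and every $\epsilon\in(0,1)$,* $\ \mathrm{Fail}(L,D_h,m)\le(1-\epsilon)^m$.

*Proof.* The error of $L$ is $G$, so it suffices to show that

$$\Pr[G>u]\le(1-u)^m\qquad(0<u<1).\tag{1}$$

If $F(t)\le u$, the event is impossible. Otherwise let $s=\min\{x:F(x)\ge F(t)-u\}$. Then $D([s,t])\ge u$, and a sample point in $[s,t]$ forces $G\le F(t)-F(s)\le u$. The sample misses $[s,t]$ with probability at most $(1-u)^m$. $\square$

**Theorem 5 (SSL upper bound).** *For atomless $D$, every threshold $h$ and $\epsilon<1/2$,* $\ \mathrm{Fail}(B,D_h,m)\le2(1-2\epsilon)^m$.

*Proof.* The error of $B$ is $|F(t')-F(t)|=|G'-G|/2$. Both gaps are nonnegative, so failure requires $G>2\epsilon$ or $G'>2\epsilon$. Apply (1) and its mirror image. $\square$

**Theorem 6 (SSL lower bound).** *For atomless $D$, every SSL algorithm $A$ and $\epsilon<1/2$,*

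$$\sup_{h\in H}\mathrm{Fail}(A,D_h,m)\ge(1-2\epsilon)^{m+1}.$$

*Proof.* Let $n$ be the largest integer with $2\epsilon n<1$, and take $u\in(2\epsilon,1/n)$. Since $F$ is continuous, there are $t_0<\dots<t_n$ such that each *cell* $(t_{j-1},t_j]$ has mass $u$. Put $h_j=\mathbf 1(-\infty,t_j]$.

Draw the $m$ unlabeled points and the random bits of $A$ once. Run $A$ on each of the labelings given by $h_0,\dots,h_n$. Let $N$ be the number of cells containing no sample point.

If cell $j$ is empty, then $h_{j-1}$ and $h_j$ give the same labeling. So there are at most $n+1-N$ distinct outputs. The targets are more than $2\epsilon$ apart, so each output is within $\epsilon$ of at most one of them. Hence at least $N$ runs fail, and

$$\frac1{n+1}\sum_{j=0}^n\mathrm{Fail}(A,D_{h_j},m)\ge\frac{\mathbb E N}{n+1}=\frac n{n+1}(1-u)^m\ge(1-2\epsilon)(1-u)^m .$$

The last step uses $2\epsilon(n+1)\ge1$. Now let $u\downarrow2\epsilon$. $\square$

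The upper bounds in Theorem 2(a) follow from $1-u<e^{-u}$ for $u>0$. For $\epsilon\le0.001$ we have $-\ln(1-2\epsilon)\le 2\epsilon/(1-2\epsilon)\le2.01\epsilon$. By Theorem 6, success on all targets at sample size $m$ therefore requires

$$\delta\ge(1-2\epsilon)^{m+1}\ge\tfrac12e^{-2.01\epsilon m}.$$

This is the lower bound in (a). Keeping $\ln(1-2\epsilon)$ exact shows that the factor saved is at most $2+o(1)$ as $\epsilon,\delta\to0$.

**Remark.** Theorem 6 is tight to within one example for learners that know $\epsilon$. As in the classical interval estimate for the endpoint of a uniform distribution, output $t'$ with $F(t')=\min\{F(\ell)+\epsilon,\,1-\epsilon\}$. This has error at most $\epsilon$ whenever $G\le2\epsilon$. By (1), it fails with probability at most $(1-2\epsilon)^m$.

### 4.3 Thresholds and Unions of Intervals in the Agnostic Case

We state the one result we quote, then prove the upper and lower bounds.

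**Lemma 7 (Bounded differences, McDiarmid [18]).** *Let $Z$ be a function of $n$ independent random variables. Suppose that changing any one of them changes $Z$ by at most $c$. Then for every $s>0$,*

$$\Pr[Z\ge\mathbb EZ+s]\le\exp\big(-2s^2/(nc^2)\big).$$

**Theorem 8 (SL upper bound).** *Let $H$ be $UI_d$, or the class of thresholds with $d=1$. For every $P$,*

$$\mathrm{Fail}(\mathrm{ERM},P,m)\le\exp(d-m\epsilon^2/10).$$

*Proof.* Put $\lambda=m\epsilon^2/10-d$. We may assume $\lambda>0$. Write $\mathrm{dev}(h)=\mathrm{Err}^P(h)-\mathrm{Err}^S(h)$.

We begin with the standard symmetrization. Let $S'=((x_i',y_i'))_{i\le m}$ be an independent copy of $S$, and let the $\sigma_i$ be independent uniform signs. Exchanging the $i$th examples of $S$ and $S'$ preserves their joint distribution, so

$$\begin{aligned}
\mathbb E\sup_{h\in H}\mathrm{dev}(h)&\le\mathbb E\sup_{h\in H}\big(\mathrm{Err}^{S'}(h)-\mathrm{Err}^S(h)\big)\\
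&=\frac1m\,\mathbb E\sup_{h\in H}\sum_i\sigma_i\big(\mathbf 1[h(x_i')\ne y_i']-\mathbf 1[h(x_i)\ne y_i]\big)\\
&\le\frac2m\,\mathbb E\sup_{h\in H}\sum_i\sigma_i\mathbf 1[h(x_i)\ne y_i].
\end{aligned}$$

Condition on $S$ and write $\mathbf 1[h(x_i)\ne y_i]=y_i+(1-2y_i)h(x_i)$. The sum $\sum_i\sigma_iy_i$ does not involve $h$ and has mean zero. The products $\sigma_i(1-2y_i)$ are again independent uniform signs. Once the points are sorted, $\{i:h(x_i)=1\}$ is a union of at most $d$ blocks. Lemma 3 therefore gives

$$\mathbb E\sup_{h\in H}\mathrm{dev}(h)\le\sqrt{8d/m}.$$

Fix $h^*\in H$ and let $Z=\sup_{h\in H}\mathrm{dev}(h)-\mathrm{dev}(h^*)$. The output $g$ of ERM satisfies $\mathrm{Err}^P(g)-\mathrm{Err}^P(h^*)\le Z$. Also $\mathbb EZ\le\sqrt{8d/m}$, and changing one example changes $Z$ by at most $2/m$. By Lemma 7 and Cauchy–Schwarz, with probability at least $1-e^{-\lambda}$,

$$Z\le\sqrt{\frac{8d}m}+\sqrt{\frac{2\lambda}m}\le\sqrt{\frac{10(d+\lambda)}m}=\epsilon.$$

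Thus $\Pr[\mathrm{Err}^P(g)-\mathrm{Err}^P(h^*)>\epsilon]\le e^{-\lambda}$. As $\mathrm{Err}^P(h^*)$ decreases to the infimum over $H$, these events increase to the failure event. $\square$

The lower bound holds on any domain. We use the notion of shatterability from [4], relaxed so that the patterns need only be approximated in $H$.

**Definition 9.** *Let $C_1,\dots,C_b$ partition $X$ into sets of $D$-mass $1/b$. For $\tau\in\{0,1\}^b$, let $h_\tau$ equal $\tau_j$ on $C_j$. We call $(X,H,D)$ $b$-shatterable if the partition can be chosen so that $\inf_{h\in H}D(h\Delta h_\tau)=0$ for every $\tau$.*

**Theorem 10 (SSL lower bound).** *Let $(X,H,D)$ be $b$-shatterable and $\epsilon,\delta\le1/8$. If an SSL algorithm $A$ satisfies $\mathrm{Fail}(A,P,m)\le\delta$ for all $P\in\mathrm{Ext}(D)$, then*

$$m\ge\frac{b+4\ln(1/\delta)}{500\,\epsilon^2}.$$

*Proof.* Put $\gamma=4\epsilon\le1/2$. Independently draw a uniform $\tau\in\{0,1\}^b$, points $x_1,\dots,x_m$ from $D$, the random bits of $A$, and noise bits $z_1,\dots,z_m$. Run $A$ with the labels $y_i=h_\tau(x_i)\oplus z_i$, and call its output $g$.

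We compare two distributions of this experiment. Under $\mu$, each noise bit is $1$ with probability $(1-\gamma)/2$. Under $\nu$, the noise bits are fair. Let

$$U=\{D(g\Delta h_\tau)\le1/4\},\qquad p=\mu(U),\qquad q=\nu(U).$$

Under $\mu$ and given $\tau$, the sample comes from a problem in $\mathrm{Ext}(D)$ in which any hypothesis $f$ has error $(1-\gamma)/2+\gamma D(f\Delta h_\tau)$. The infimum over $H$ is $(1-\gamma)/2$. So $U$ is exactly the event that $A$ succeeds, and $p\ge1-\delta$.

Under $\nu$, the labels are fair bits independent of $\tau$ and the points, so $g$ is independent of $\tau$. Given $g$,

$$D(g\Delta h_\tau)=\sum_{j=1}^bD\big(C_j\cap\{g\ne\tau_j\}\big)$$

is a sum of independent terms in $[0,1/b]$, each symmetric about $1/(2b)$. Symmetry gives $q\le1/2$. Lemma 7, applied to the negative of the sum, gives $q\le e^{-b/8}$.

Now let $J=\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)$, where $\mathrm{KL}(\mu\|\nu)=\mathbb E_\mu\ln\frac{d\mu}{d\nu}$. The two product measures differ only in the $m$ noise bits, so

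$$J=\frac{m\gamma}2\ln\frac{1+\gamma}{1-\gamma}\le\frac{m\gamma^2}{1-\gamma^2}\le\frac{64}3\,m\epsilon^2.\tag{2}$$

They also have the same null sets, so $p,q\in(0,1)$. For $V=U$ and for its complement, Jensen's inequality gives

$$\mathbb E_\mu\Big[\mathbf 1_V\ln\frac{d\mu}{d\nu}\Big]\ge\mu(V)\ln\frac{\mu(V)}{\nu(V)},$$

and likewise with $\mu$ and $\nu$ exchanged. Adding these four inequalities yields

$$J\ge(p-q)\ln\frac{p(1-q)}{q(1-p)}.$$

Here $p-q\ge3/8$, $\ p(1-q)\ge7/16\ge\sqrt\delta$, and $q(1-p)\le\delta e^{-b/8}$. Therefore

$$J\ge\frac38\Big(\frac b8+\frac12\ln\frac1\delta\Big)=\frac3{64}\Big(b+4\ln\frac1\delta\Big).\tag{3}$$

Combine (2) and (3), and use $(64/3)^2<500$. $\square$

**Corollary 11.** *In the setting of Theorem 2(b), with $\epsilon,\delta\le1/8$, every SSL algorithm $A$ has $m(A,\mathrm{Ext}(D))\ge K/250$.*

*Proof.* For $UI_d$, cut the line into $2d$ consecutive intervals of equal mass. A binary string of length $2d$ has at most $d$ runs of ones, so each $h_\tau$ is the indicator of a union of at most $d$ intervals. Unbounded intervals can be truncated with arbitrarily small loss of mass. Thus Theorem 10 applies with $b=2d$.

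For thresholds, letting $t\to\pm\infty$ approximates both constant hypotheses, so Theorem 10 applies with $b=1$.

In both cases $b+4\ln(1/\delta)\ge2(d+\ln(1/\delta))$, because $\ln(1/\delta)\ge1/2$. $\square$

By Theorem 8, ERM fails with probability below $\delta$ whenever $m>10K$. Together with Corollary 11, this proves Theorem 2(b).

## 5 Conclusion

The theorem of Ben-David, Lu and Pál can be proved without rescaling, multiple integrals, covering numbers or chaining. The realizable case reduces to the probability that an interval contains no sample point. The agnostic case reduces to the overflow rate of a buffer and the divergence between a fair and a biased coin.

The agnostic lower bound works on any domain, while the buffer trick depends on the order of the line. It would be interesting to find an equally direct substitute for chaining for other geometric classes, such as half-planes.

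## References

[1] N. Alon, S. Hanneke, S. Moran and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[2] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. arXiv:1607.00932, 2016.

[4] S. Ben-David, T. Lu and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, 2008.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[6] X. Chen, A. Guntuboyina and Y. Zhang. On Bayes risk lower bounds. arXiv:1410.0503, 2014.

[7] M. Darnstädt, H. U. Simon and B. Szörényi. Unlabeled data does provably help. In *STACS*, 2013.

[8] J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

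[9] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6):899–929, 1978.

[10] S. Gerchinovitz, P. Ménard and G. Stoltz. Fano's inequality for random variables. arXiv:1702.05985, 2017.

[11] A. Golovnev, D. Pál and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515, 2019.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

[13] D. P. Helmbold and P. M. Long. New bounds for learning intervals with implications for semi-supervised learning. In *COLT*, PMLR 23:30.1–30.15, 2012.

[14] M. Kääriäinen. Generalization error bounds using unlabeled data. In *COLT*, pages 127–142, 2005.

[15] R. M. Łochowski. On pathwise uniform approximation of processes with càdlàg trajectories by processes with minimal total variation. arXiv:1106.3199, 2011.

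[16] T. Lu. *Fundamental Limitations of Semi-Supervised Learning*. Master's thesis, University of Waterloo, 2009.

[17] M. E. Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[18] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[19] P. Miłoś. Exact representation of truncated variation of Brownian motion. arXiv:1311.2415, 2013.

[20] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22(1):28–76, 1994.
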